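# Information generated by fast-to-slow interactions in Gaussian multilayer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the layers of a stochastic network evolve on infinitely separated timescales, fixed interactions from fast to slow layers leave them statistically independent. We determine how far this principle extends in Gaussian networks whose inter-layer edges all run from fast to slow layers. For fixed stable intra-layer networks and sufficiently separated timescales, we find the largest total correlation allowed by given bounds on the couplings, for every topology. The formula is sharp up to constant factors and an additive term of order $1/\Delta$, where $\Delta$ is the smallest ratio of consecutive timescales. Independence is uniform in the couplings exactly when the layer graph has no feed-forward loop and no relay layer with internal edges. Otherwise, for geometrically spaced timescales, uniformity over couplings of strength at most $g$ requires $\Delta\gg g^{\alpha}$, with an exponent that we compute from the graph. Finally, if all fast-to-slow edges are allowed with unbounded weights, and the fastest layer is at least as large as the others, the remaining layers can be given any nondegenerate Gaussian dependence structure at any timescales.

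## I. Introduction

Signaling pathways, neural circuits and ecosystems combine processes whose relaxation times differ by orders of magnitude. Their analysis usually starts by averaging out the fast variables [1, 2]. The procedure is exact at infinite separation and fixed interactions. A real system has a finite separation and may amplify fluctuations strongly, so one would like to know how much separation a given network needs.

Nicoletti and Busiello described what averaging implies for information, first for discrete systems [3], then for Gaussian processes on multilayer networks [4], and later for general Langevin equations [5]. Their first principle is that *direct* interactions, which go from fast to slow layers, create no mutual information by themselves. In the examples of Refs. [4, 5] it holds qualitatively at a timescale ratio of about ten. Subsequent work has used information rates between trajectories to reconstruct multiscale interaction trees [6], and has computed first-order corrections to two-timescale reductions [7]. These results concern fixed couplings.

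Two other lines of work are close to ours. Incoherent feed-forward loops cancel slow inputs [8], and the information transmitted by small Gaussian motifs has been computed at equal times [9] and frequency by frequency [10]. In statistics, graphical Lyapunov models describe the stationary covariances compatible with a graph [11–13]. There the relaxation rates are free parameters, so no hierarchy of timescales is imposed.

In this work we find the range of validity of the first principle in the Gaussian model of Ref. [4]. The obstruction is cancellation. If a fast signal reaches a slow layer along two routes whose slow components cancel, the slow layer follows the fast fluctuations that remain. We prove that, for fixed intra-layer networks and large separation, this is the only obstruction, and we give matching upper and lower bounds on the information it produces. The bounds yield a classification of topologies and a critical exponent for each one. We then show that, under a controllability condition, direct interactions can produce any nondegenerate Gaussian dependence among all layers but the fastest. The limit taken in Ref. [4], at fixed weights and fixed positive noise, remains correct. Our results say how far it can be made uniform.

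## II. Methods

### A. Gaussian processes with direct interactions

We consider $N$ layers with states $x_\mu\in\mathbb R^{M_\mu}$ and timescales $\tau_1<\dots<\tau_N$, in the stationary state of

$$
\tau_\mu\dot x_\mu=-(\mathbb I-A_{\mu\mu})x_\mu+\sum_{\lambda<\mu}A_{\mu\lambda}x_\lambda+\sqrt{2\tau_\mu D_\mu}\,\xi_\mu . \tag{1}
$$

The $\xi_\mu$ are independent standard white noises, and $D_\mu$ is diagonal and positive. Each $A_{\mu\mu}$ has zero diagonal, and its eigenvalues have real part less than one. This is the process described by the Fokker–Planck equation of Ref. [4], with the means removed and only direct interactions kept. The separation is $\Delta=\min_\mu\tau_{\mu+1}/\tau_\mu$.

The allowed interactions form a graph $\mathcal G$ on the layers, with edges $\lambda\to\mu$ only for $\lambda<\mu$. Each edge carries a bound $g_{\mu\lambda}>0$. Weights are *admissible* if they vanish off $\mathcal G$ and satisfy

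$$
\|D_\mu^{-1/2}A_{\mu\lambda}D_\lambda^{1/2}\|\le g_{\mu\lambda}
$$

in operator norm. A strong coupling may therefore come from large weights or from a quiet receiving layer.

We write $B_\mu=D_\mu^{-1/2}(\mathbb I-A_{\mu\mu})D_\mu^{1/2}$. Unless stated otherwise, $c$, $C$ and $\Delta_0$ denote positive constants that depend only on $N$ and the matrices $B_\mu$. Their values may change from line to line.

### B. Information between layers

Let $\Sigma$ be the stationary covariance and $I_{\mu\nu}$ the mutual information between $x_\mu$ and $x_\nu$, in nats. The entries $I_{\mu\nu}$, $\mu\ne\nu$, form the matrix called MIMMO in Refs. [3, 4]. We measure the overall dependence by the total correlation

$$
\mathcal I=\frac12\log\frac{\prod_\mu\det\Sigma_{\mu\mu}}{\det\Sigma}=\sum_{\nu\ge2} I(x_\nu;x_1,\dots,x_{\nu-1}),
$$

and we denote its supremum over admissible weights by $\mathcal I^*$.

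Let $\rho$ be the largest correlation between linear functions of two different layers. Then

$$
\tfrac12\rho^2\le\max_{\mu\ne\nu}I_{\mu\nu}\le\mathcal I,\qquad\text{and}\qquad \mathcal I\le C\rho^2\quad\text{if }\rho\le\tfrac1{2N}. \tag{2}
$$

The first two inequalities follow from data processing. For the last, whiten each layer, so that the covariance is $\mathbb I+X$ with $\operatorname{tr}X=0$ and $\|X\|\le N\rho$. Then use $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. In particular, the MIMMO tends to zero if and only if $\mathcal I$ does.

### C. Gains and cancellation motifs

The *gain* of an edge $\lambda\to\mu$ is

$$
h_{\mu\lambda}=g_{\mu\lambda}\sqrt{\tau_\lambda/\tau_\mu},
$$

and $h_{\mu\lambda}=0$ for absent edges. The gain $h(P)$ of a directed path is the product over its edges. Let $V_\lambda\ge1$ be the largest gain of a path ending at $\lambda$, where the path with no edges has gain one.

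A *cancellation motif* $\mathcal M$ has an entry $\lambda$, a pivot $\mu$ and an exit $\nu$. It is of one of two kinds.

- A **loop** consists of two distinct directed paths from $\lambda$ to $\nu$ that share no other layer. Its pivot is its slowest layer other than $\nu$.
- A **relay** is a path $\lambda\to\mu\to\nu$ with $A_{\mu\mu}\ne0$. Here the two routes lie inside layer $\mu$.

Let $\theta(\mathcal M)$ be the smallest gain among the paths of $\mathcal M$ that start at $\lambda$ and have at least one edge. We define

$$
\Theta=\max_{\mathcal M}\ \frac{\tau_\mu}{\tau_\nu}\,V_\lambda^2\,\theta(\mathcal M)^2, \tag{3}
$$

with $\Theta=0$ if $\mathcal G$ contains no motif. This quantity is a signal-to-noise ratio. The signal enters the motif with amplitude $V_\lambda$, and $\theta$ accounts for the point of the motif where it is weakest against the local noise. After the cancellation, the exit responds on the timescale of the pivot, which costs the factor $\tau_\mu/\tau_\nu$.

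## III. Results

### A. A feed-forward loop that generates information

We begin with three single-node layers and $\tau_{\mu+1}/\tau_\mu=\Delta$. Let $x_1$ have unit variance, and take the limit in which the other layers have no noise of their own:

$$
\tau_2\dot x_2=-x_2+x_1,\qquad \tau_3\dot x_3=-x_3+x_1-x_2 .
$$

The Lyapunov equation gives

$$
\Sigma_{12}=\Sigma_{22}=\frac1{1+\Delta},\qquad \Sigma_{13}=\frac{\Delta}{(1+\Delta)(1+\Delta^2)},\qquad \Sigma_{23}=\Delta\,\Sigma_{33}=\frac{\Delta\,\Sigma_{13}}{1+\Delta}.
$$

Therefore

$$
I_{12}=\frac12\log\Big(1+\frac1\Delta\Big),\qquad I_{23}=\frac12\log\frac{\Delta^4-1}{\Delta^3-1}. \tag{4}
$$

All interactions are direct and all weights are $\pm1$. Yet $I_{23}$ is $1.66$ bits at $\Delta=10$, and it diverges as the timescales separate. The reason is that the input to the third layer equals $\tau_2\dot x_2$. The slow layer integrates it and becomes a scaled copy of $x_2$.

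### B. Worst-case information for an arbitrary topology

With noise in every layer, this effect competes with the fluctuations injected along the way. Our main result gives the outcome for every graph.

**Theorem 1.** *There are constants $c,C,\Delta_0>0$, depending only on $N$ and the matrices $B_\mu$, such that for every graph $\mathcal G$ of direct interactions, all bounds $g_{\mu\lambda}$ and all timescales with $\Delta\ge\Delta_0$,*

$$
\frac12\log(1+c\,\Theta)-\frac C\Delta\ \le\ \mathcal I^*\ \le\ C\log(1+\Theta)+\frac C\Delta . \tag{5}
$$

The proof is in Appendices A–C. The upper bound covers arbitrary interference among all paths of the network. The lower bound uses one motif and one path leading to it. At fixed couplings $\Theta\to0$ as $\Delta\to\infty$, which recovers the first principle of Ref. [4].

A graph with at most one directed path between any two layers is called a *multitree*. It is equivalent to ask that the graph contain no loop.

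**Corollary 1.** *Let $\Delta\ge\Delta_0$. Suppose that $\mathcal G$ is a multitree and that $A_{\mu\mu}=0$ for every layer with both an incoming and an outgoing edge. Then $\mathcal I\le C/\Delta$ for all weights on $\mathcal G$, however large. In every other case, $\mathcal I$ is unbounded over the weights on $\mathcal G$ at fixed timescales.*

*Proof.* The hypothesis says that there is no motif, so $\Theta=0$. If there is a motif, $\Theta\to\infty$ as all bounds $g_{\mu\lambda}$ grow. ∎

The expression for $I_{12}$ in Eq. (4) shows that the rate $1/\Delta$ cannot be improved in general.

### C. Critical separation of timescales

We now take $\tau_{\mu+1}/\tau_\mu=\Delta$, as in Ref. [4], and a common bound $g\ge1$ on all edges. A *stem* of a motif is a path ending at its entry, possibly with no edges. A *route* is the stem followed by a path of the motif with at least one edge. For a route $P$, let $\ell(P)$ be its number of edges and $d(P)$ the difference between its last and first layer indices. We define

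$$
\alpha=\max_{\text{motif, stem}}\ \min_{\text{routes }P}\ \frac{2\,\ell(P)}{d(P)+\nu-\mu}. \tag{6}
$$

**Corollary 2.** *Suppose that $\mathcal G$ contains a motif, and let $\Delta\to\infty$ with $g=g(\Delta)\ge1$. Then $\mathcal I^*\to0$ if and only if $g^\alpha/\Delta\to0$, and $\mathcal I^*\to\infty$ if and only if $g^\alpha/\Delta\to\infty$. Among networks with $N\ge3$ layers, the largest exponent is*

$$
\alpha=2-\frac2{N-1}.
$$

*Among those whose layers have no internal edges, it is $\alpha=2-4/N$.*

*Proof.* Put $u=g^\alpha/\Delta$ and $n(P)=d(P)+\nu-\mu$, so that $1\le n\le2N$. Equation (3) reads $\Theta=\max\min g^{2\ell}\Delta^{-n}$, with the same ranges as in Eq. (6). Every motif with a stem has a route with $2\ell\le\alpha n$. For the optimal one, all routes have $2\ell\ge\alpha n$. Hence $\Theta$ lies between $u$ and $u^{2N}$, and Theorem 1 gives the first claim.

The route ending at the pivot has $\ell\le d\le N-2$, so $\alpha\le2(N-2)/(N-1)$. The chain $1\to2\to\dots\to N$ with $A_{N-1,N-1}\ne0$ attains this value.

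Without internal edges, every motif is a loop. The route to the exit that avoids the pivot skips a layer, so $\ell\le d-1$ and $d\le N-1$. This gives $\alpha\le2(N-2)/N$. The chain with the added edge $N-2\to N$ attains it. ∎

For example, the first principle is illustrated in Ref. [4] by a chain of three internally connected layers. For this topology

$$
\Theta=\min\{g^2/\Delta^2,\ g^4/\Delta^3\},\qquad\alpha=1, \tag{7}
$$

so the separation must outgrow the coupling. A chain of three single nodes needs no such condition, and the triangle of Sec. III A has $\alpha=2/3$. Since $\alpha<2$ always, the layers remain asymptotically independent in the homogenization regime $g^2\sim\Delta$ [2].

The worst case need not involve tuning or inhibition. Take the three-layer chain with sizes $(1,2,2)$, unit noise, $A_{22}\ne0$ and $A_{33}=0$. Let $A_{21}=gb$ and $A_{32}=gF$, where $b$ is any unit vector that is not an eigenvector of $A_{22}$, and $F$ is any invertible matrix of norm at most one. All weights may be positive. Appendix C shows that $I_{23}$ obeys the lower bound in Eq. (5), with $\Theta$ from Eq. (7) and constants that also depend on $b$ and $F$.

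### D. Universality of direct interactions

We finally ask which patterns of dependence can be produced when every direct interaction is allowed.

**Theorem 2.** *Fix $N\ge3$, the timescales, the matrices $A_{\mu\mu}$ and the noises $D_\mu$. Assume that, for $\mu\ge2$, every eigenvalue of $A_{\mu\mu}$ has geometric multiplicity at most $M_1$. Let $\Omega$ be any positive definite matrix of size $M_2+\dots+M_N$. Then there are weights $A_{\mu\lambda}$, $\lambda<\mu$, for which*

$$
\operatorname{Cov}(x_2,\dots,x_N)=J\,\Omega\,J^T,
$$

*with $J$ invertible and block diagonal with respect to the layers. On the other hand, for all direct weights,*

$$
I(x_1;x_2,\dots,x_N)\le\frac12\big\|D_1^{-1/2}\Sigma_{11}D_1^{-1/2}\big\|\sum_{\mu\ge2}M_\mu\frac{\tau_1}{\tau_\mu}. \tag{8}
$$

The proof is in Appendix D. The assumption holds if $M_1\ge M_\mu$ for all $\mu$. It also holds, even for $M_1=1$, if each $A_{\mu\mu}$ has simple eigenvalues.

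Invertible changes of coordinates within layers preserve information. Hence all mutual and conditional mutual informations among layers $2,\dots,N$ equal those of $\mathcal N(0,\Omega)$. The fastest layer has to be excluded, because $\Sigma_{11}$ in Eq. (8) does not depend on the inter-layer weights.

## IV. Discussions

For fixed intra-layer networks, the first principle of Ref. [4] can be refined into three statements.

(i) It is uniform in the couplings exactly when there is no cancellation motif.

(ii) In general, it is uniform over admissible weights exactly when $\Theta\to0$ as $\Delta\to\infty$.

(iii) With unrestricted direct weights, and under the assumption of Theorem 2, the hierarchy of timescales places no constraint on the dependence among layers $2,\dots,N$.

These statements matter for inference. A large mutual information between two well-separated layers does not by itself reveal an interaction from slow to fast. A faster source, possibly unobserved, can produce it through direct interactions alone. To exclude this possibility one needs further information, such as a bound on $\Theta$.

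Theorem 1 concerns the worst case over weights, and it does not locate the large entries of the MIMMO. Its constants depend on the layers, and we make no claim of uniformity in their size or in their distance from instability. We also leave open the corresponding question for the conditional structure of networks with slow-to-fast edges, and for nonlinear dynamics.

## Appendix A: Decoupling of the timescales

In the appendices, Latin indices also label layers, $|\cdot|$ is the Euclidean or Frobenius norm, and $\langle\cdot\rangle$ is the stationary average. In Appendices A–C we assume $\Delta\ge\Delta_0$. The variables $y_j=(2\tau_jD_j)^{-1/2}x_j$ have the same total correlation as the $x_j$ and obey

$$
\tau_i\dot y_i=-B_iy_i+\sum_{j<i}H_{ij}y_j+\xi_i . \tag{A1}
$$

Admissibility is equivalent to $\|H_{ij}\|\le h_{ij}$.

Let $\mathcal F_\nu\subset L^2(0,\infty)$ be the span of the entries of $t\mapsto e^{-B_\nu t}$. It is finite dimensional and closed under differentiation, and the $L^1$, $L^2$ and $L^\infty$ norms are equivalent on it. Fix a constant $K$ that bounds every $\|B_\nu\|$ and the norm of $d/dt$ on every $\mathcal F_\nu$.

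We use a version of the classical decoupling transformation for singularly perturbed systems [14]. Take a layer $\nu$, a square matrix $S$ of any size with $\tau_\nu\|S\|\le K$, and a matrix $E$ with as many rows as $S$ and with $M_\nu$ columns. Define

$$
T_\nu=E,\qquad T_jB_j-\tau_jST_j=\sum_{j<i\le\nu}T_iH_{ij}\quad(j<\nu). \tag{A2}
$$

For $\Delta_0$ large, $\tau_j\|S\|\|B_j^{-1}\|\le1/2$. Each equation then has a unique solution, and for a constant $C_1\ge1$,

$$
|T_j|\le C_1\max_{j<i\le\nu}|T_i|\,h_{ij}. \tag{A3}
$$

Set

$$
r=\sum_{j<\nu}\frac{\tau_j}{\tau_\nu}T_jy_j,\qquad R^2=\sum_{j\le\nu}|T_j|^2 .
$$

Multiplying Eq. (A1) by $T_i$ and summing over $i\le\nu$ gives

$$
\tau_\nu\frac{d}{dt}(Ey_\nu+r)=-EB_\nu y_\nu-\tau_\nu Sr+\sum_{j\le\nu}T_j\xi_j . \tag{A4}
$$

We call $E=\mathbb I$, $S=B_\nu/\tau_\nu$ the *standard choice*. For it, $z_\nu=y_\nu+r$ satisfies

$$
\tau_\nu\dot z_\nu=-B_\nu z_\nu+\sum_{j\le\nu}T_j\xi_j . \tag{A5}
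$$

The map $y\mapsto z$ is block lower triangular with identity diagonal blocks.

**Lemma 1.** *For all weights, the total correlation of $z_1,\dots,z_N$ is at most $C/\Delta$. The correlation between a linear function of $z_\nu$ and a linear function of $y_1,\dots,y_{\nu-1}$ is at most $C\Delta^{-1/2}$ in absolute value.*

*Proof.* By Eq. (A5), a linear function of $z_\mu$ at time zero has the form $\tau_\mu^{-1}\int_0^\infty\varphi(t/\tau_\mu)\cdot\xi(-t)\,dt$, where every component of $\varphi$ lies in $\mathcal F_\mu$. Its variance is $\|\varphi\|_2^2/\tau_\mu$. Let $\psi$ represent a linear function of $z_\nu$ in the same way, with $\nu>\mu$. Their covariance is bounded in absolute value by

$$
\|\varphi\|_1\|\psi\|_\infty/\tau_\nu\le C\|\varphi\|_2\|\psi\|_2/\tau_\nu .
$$

Their correlation is therefore at most $C\sqrt{\tau_\mu/\tau_\nu}$, and Eq. (2) gives the first claim.

After whitening each block, the covariance of $z$ is within $C\Delta^{-1/2}$ of the identity. The second claim follows, since $y_1,\dots,y_{\nu-1}$ are linear functions of $z_1,\dots,z_{\nu-1}$. ∎

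## Appendix B: Proof of the upper bound

It remains to compare $y_\nu$ with $z_\nu$. We first show that a large cancellation in the recursion (A2) forces a loop with large gain.

Consider a solution of Eq. (A2) with $R=1$, a layer $\mu<\nu$, and $\epsilon=\tau_\mu/\tau_\nu$. Let $T'_j$, $j\le\mu$, solve the recursion that starts at layer $\mu$, with the same $S$ and with $T'_\mu=T_\mu$. Put $T'_j=0$ for $j>\mu$. Thus $T'_j$ is the part of $T_j$ due to paths through $\mu$.

**Lemma 2.** $\ \epsilon\max_j|T'_j|^2\le C(\Theta+\epsilon)$.

*Proof.* Define $u_j=|T'_j|$ for $j\le\mu$, and $u_j=|T_j|$ for $\mu\le j\le\nu$. Define $q_j=|T_j-T'_j|$, so that $q_\mu=0$. The difference $T-T'$ satisfies the recursion at every $j<\nu$ other than $\mu$. The estimate (A3) then gives two rules for $j<\nu$:

- If $u_j>0$, some edge $j\to i$ with $i\le\nu$ has $u_j\le C_1u_ih_{ij}$. If $j<\mu$, we can take $i\le\mu$.
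- If $q_j>0$, some edge $j\to i$ with $i\le\nu$ has $q_j\le C_1q_ih_{ij}$.

Call $j$ *large* if $u_j>2$. Since $|T_j|\le1$, a large layer has $j<\mu$ and $u_j/2\le q_j\le3u_j/2$. Every other layer has $u_j\le2$ and $q_j\le3$. If no layer is large, the lemma holds.

Otherwise, put $u^*=\max_ju_j$, and choose a large $k$ that maximizes $(4C_1)^ku_kV_k$ among large layers. Then $u_kV_k\ge(4C_1)^{-N}u^*$. Starting at $k$, the first rule produces a path $P$ to $\nu$ that passes through $\mu$. The second produces a path $Q$ to $\nu$ that avoids $\mu$. We write $Q[k,i]$ for the portion of $Q$ from $k$ to $i$.

Let $i$ lie $n\ge1$ steps after $k$ on $Q$. Then

$$
q_i\,h(Q[k,i])\ge C_1^{-n}u_k/2 .
$$

If $i$ were large, the inequality $V_i\ge V_kh(Q[k,i])$ would give $u_iV_i\ge\frac13C_1^{-n}u_kV_k$. As $i-k\ge n$ and $4^n>3$, this contradicts the choice of $k$. Hence $q_i\le3$. The same argument applies on $P$, with $u_i$ in place of $q_i$. We conclude that

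$$
V_k\,h(P[k,i])\ge c\,u^*,\qquad V_k\,h(Q[k,i])\ge c\,u^* \tag{B1}
$$

for every $i\ne k$ on the respective path.

Let $\lambda$ be the last layer before $\mu$ that is common to $P$ and $Q$, and let $\nu'$ be the first common layer after $\mu$. The two portions from $\lambda$ to $\nu'$ form a loop $\mathcal M$. Since $V_\lambda$ is at least $V_kh(P[k,\lambda])$ and at least $V_kh(Q[k,\lambda])$, Eq. (B1) gives $V_\lambda\theta(\mathcal M)\ge cu^*$. The pivot of $\mathcal M$ is at least $\mu$ and its exit is at most $\nu$. Therefore $\Theta\ge c\,\epsilon\,(u^*)^2$. ∎

**Lemma 3.** *For all admissible weights and all $\nu$, $S$, $E$ as in Appendix A,*

$$
\tau_\nu\langle|r|^2\rangle\le\delta_\nu R^2,\qquad \delta_\nu=C(\Theta+\Delta^{-1})(1+\Theta)^\nu .
$$

*Proof.* We use induction on $\nu$, enlarging $C$ at each of the finitely many steps. For $\nu=1$ we have $r=0$. For $\nu>1$ we may assume $R=1$ by homogeneity. By the triangle inequality, it suffices to bound

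$$
t_\mu=\epsilon\,\tau_\mu\langle|T_\mu y_\mu|^2\rangle,\qquad\epsilon=\tau_\mu/\tau_\nu,
$$

for each $\mu<\nu$ with $T_\mu\ne0$.

*Case $A_{\mu\mu}\ne0$.* The transfer function from any noise to $y_\mu$ is $(B_\mu+\mathrm i\omega\tau_\mu)^{-1}$ times a sum over paths ending at $\mu$. The resolvents of the $B_j$ are bounded on the imaginary axis, so this sum has norm at most $CV_\mu$. Integrating over $\omega$ gives $\tau_\mu\langle|y_\mu|^2\rangle\le CV_\mu^2$.

By Eq. (A3) and $R=1$, there is an edge $\mu\to\nu'$ with $\nu'\le\nu$ and $|T_\mu|\le C\min(1,h_{\nu'\mu})$. If $V_\mu=1$, then $t_\mu\le C/\Delta$. Otherwise $V_\mu=V_\lambda h_{\mu\lambda}$ for some edge $\lambda\to\mu$. The path $\lambda\to\mu\to\nu'$ is then a relay with $V_\lambda\theta=V_\mu\min(1,h_{\nu'\mu})$. Since $\epsilon\le\tau_\mu/\tau_{\nu'}$, we get $t_\mu\le C\Theta$.

*Case $A_{\mu\mu}=0$.* Now $B_\mu=\mathbb I$. Let $r'$ and $R'$ be the quantities associated with the recursion $T'$, and let $w=T_\mu y_\mu+r'$. Equation (A4) at layer $\mu$ reads

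$$
\tau_\mu\dot w=-w+(\mathbb I-\tau_\mu S)r'+\sum_{j\le\mu}T'_j\xi_j .
$$

Solving for $w$ and using Minkowski's inequality, we find

$$
\langle|w|^2\rangle^{1/2}\le(1+K)\langle|r'|^2\rangle^{1/2}+R'/\sqrt{2\tau_\mu}.
$$

The induction hypothesis gives $\tau_\mu\langle|r'|^2\rangle\le\delta_\mu R'^2$. Thus $t_\mu\le C(1+\delta_\mu)\,\epsilon R'^2$. By Lemma 2, this is at most $C(1+\Theta)^{\mu+1}(\Theta+\Delta^{-1})$, which completes the induction. ∎

We now apply Lemma 3 to each direction $a\in\mathbb R^{M_\nu}$. Let $E_a$ map $v\in\mathbb R^{M_\nu}$ to the function $a^Te^{-B_\nu t}v\in\mathcal F_\nu$, and let $S=-\tau_\nu^{-1}d/dt$. We write both as matrices in an orthonormal basis of $\mathcal F_\nu$.

Since $SE_a=E_aB_\nu/\tau_\nu$, the solution of Eq. (A2) for $(S,E_a)$ is $E_a$ times the solution for the standard choice. Hence $r=E_a(z_\nu-y_\nu)$, and Eq. (A5) gives $R^2=\tau_\nu\operatorname{Var}(a^Tz_\nu)$. Evaluating a function of $\mathcal F_\nu$ at $t=0$ shows that $|a^Tv|\le C|E_av|$, with $C$ independent of $a$. Lemma 3 therefore yields

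$$
\operatorname{Var}\big(a^T(z_\nu-y_\nu)\big)\le\delta\operatorname{Var}(a^Tz_\nu),\qquad\delta=C(\Theta+\Delta^{-1})(1+\Theta)^N . \tag{B2}
$$

If $\delta$ is below a small constant, Eq. (B2) and Lemma 1 give $\rho\le C(\sqrt\delta+\Delta^{-1/2})$. Then $\mathcal I\le C\delta+C/\Delta$ by Eq. (2).

For larger $\delta$, note that $\operatorname{Cov}(y)$ and $\operatorname{Cov}(z)$ have the same determinant, while $\operatorname{Cov}(y_\nu)\preceq(1+\sqrt\delta)^2\operatorname{Cov}(z_\nu)$. Hence

$$
\mathcal I\le C/\Delta+\sum_\nu M_\nu\log(1+\sqrt\delta).
$$

In both cases $\mathcal I\le C\log(1+\delta)+C/\Delta$. Since $\log(1+\delta)\le C\log(1+\Theta)+C/\Delta$, the upper bound in Eq. (5) follows. ∎

## Appendix C: Proof of the lower bound

We may assume $\Theta>0$. Fix a motif attaining Eq. (3), and a stem of gain $V_\lambda$ that starts at some layer $k$. We set all couplings outside the stem and the motif to zero. Throughout, $T_j$ and $r$ refer to the standard choice at the exit $\nu$. We write $\epsilon_j=\tau_j/\tau_\nu$ and fix a unit vector $f\in\mathbb R^{M_\nu}$.

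For each layer, choose unit vectors $b_j$ and $e_j$ such that

$$
\phi_j(s)=e_j^T(B_j+s)^{-1}b_j
$$

has $\phi_j(0)>0$. If $A_{jj}=0$, take $e_j=b_j$. Otherwise $B_j$ is not a multiple of the identity, so we can choose $b_j$ not an eigenvector and then $e_j\perp b_j$. On every edge $j\to i$ of the stem or the motif with $i\ne\nu$, set

$$
H_{ij}=h_{ij}\,b_ie_j^T .
$$

We choose the edges into $\nu$ so that $T_\lambda=0$. Below, $c_0$ is a constant small enough to make them admissible.

*Relay.* Put $\kappa=c_0\min(1,h_{\nu\mu})$ and

$$
H_{\nu\mu}=\kappa\big(fe_\mu^TB_\mu-\epsilon_\mu B_\nu fe_\mu^T\big).
$$

Equation (A2) gives $T_\mu=\kappa fe_\mu^T$. Since $e_\mu\perp b_\mu$, we have $T_\lambda=0$.

*Loop.* Let $Q_1$ and $Q_2$ be the branches, with $\mu$ on $Q_1$. If $j\to\nu$ is the last edge of $Q_\beta$, put

$$
H_{\nu j}=\frac{c_0\,\theta}{h(Q_\beta[\lambda,j])}\,f_\beta\,e_j^T .
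$$

This is admissible for bounded $f_\beta$, because $\theta\le h(Q_\beta)$. When the right side of Eq. (A2) is $ve_j^T$, its solution is

$$
T_j=\sum_{n\ge0}(\epsilon_jB_\nu)^n\,v\,e_j^TB_j^{-n-1},\qquad\text{so that}\qquad T_jb_j=\phi_j(-\epsilon_jB_\nu)\,v .
$$

Working backwards along $Q_\beta$, this branch contributes $c_0\theta\,\Phi_\beta f_\beta e_\lambda^T$ to the right side of the equation for $T_\lambda$. Here $\Phi_\beta$ is the product of $\phi_j(-\epsilon_jB_\nu)$ over the interior layers of $Q_\beta$. It equals a positive constant times $\mathbb I$, up to $O(1/\Delta)$. The bounded vectors $f_1=f$ and $f_2=-\Phi_2^{-1}\Phi_1f$ therefore give $T_\lambda=0$.

*Noise and signal.* In both constructions, $T_j$ vanishes except at the exit and at the interior layers of the motif. For an interior layer $j$, let $P_j$ be the unique path from $k$ to $j$ within the stem and the motif. By definition of $\theta$, we have $h(P_j)\ge\theta V_\lambda$. The constructions give

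$$
|T_j|\le\frac{C\theta V_\lambda}{h(P_j)}\le C,\qquad f^TT_\mu=\frac{c_0\theta V_\lambda}{h(P_\mu)}\big(v_0^T+O(1/\Delta)\big), \tag{C1}
$$

where $v_0^T=e_\mu^T$ for a relay and $v_0^T=e_\mu^TB_\mu^{-1}$ for a loop. Put $Z=f^Tz_\nu$ and $X=f^Tr$, with standard deviations $\sigma_Z$ and $\sigma_X$. Equations (A5) and (C1) give $\tau_\nu\sigma_Z^2\le C$.

To bound $\sigma_X$ from below, we keep only the part of $X$ driven by the scalar noise $b_k^T\xi_k$, which is independent of the rest. Let $s_j$ be the corresponding part of $y_j$. Its transfer function is

$$
h(P_j)\,(B_j+\mathrm i\omega\tau_j)^{-1}b_j\prod_{l\in P_j,\ l\ne j}\phi_l(\mathrm i\omega\tau_l).
$$

The product is bounded, and it is bounded away from zero for $|\omega|\le1/\tau_j$. The rational function $v_0^T(B_\mu+s)^{-1}b_\mu$ is not identically zero. Indeed, for a relay it equals $\phi_\mu(s)$, and for a loop it behaves as $\phi_\mu(0)/s$ at infinity. It follows that

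$$
\tau_j\langle|s_j|^2\rangle\le Ch(P_j)^2,\qquad\tau_\mu\langle(v_0^Ts_\mu)^2\rangle\ge c\,h(P_\mu)^2 . \tag{C2}
$$

By Eqs. (C1) and (C2), the quantity $\tau_\nu\langle(\epsilon_jf^TT_js_j)^2\rangle$ is at least $c\Theta$ for $j=\mu$. For the other interior layers it is at most $C\Theta/\Delta$, since $\epsilon_j\le\epsilon_\mu/\Delta$. For $\Delta_0$ large, the triangle inequality gives $\tau_\nu\sigma_X^2\ge c\Theta$. Hence $\sigma_X^2/\sigma_Z^2\ge c\Theta$.

*Information.* Let $Y=f^Ty_\nu=Z-X$. Then $\operatorname{Var}(Y|X)\le\sigma_Z^2$. Since $X$ is a linear function of $y_1,\dots,y_{\nu-1}$, Lemma 1 gives

$$
|\operatorname{Cov}(Y,X)|/\sigma_X\ge\sigma_X-C\Delta^{-1/2}\sigma_Z .
$$

Writing $t_+=\max(t,0)$, we obtain

$$
\mathcal I\ge I(Y;X)=\frac12\log\Big(1+\frac{\operatorname{Cov}(Y,X)^2}{\sigma_X^2\operatorname{Var}(Y|X)}\Big)\ge\frac12\log\Big(1+\big(\sqrt{c\Theta}-C\Delta^{-1/2}\big)_+^2\Big). \tag{C3}
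$$

For $s,t\ge0$ we have $(s-t)_+^2\ge s^2/2-t^2$ and $\log(1+(s-t)_+)\ge\log(1+s)-t$. The lower bound in Eq. (5) follows. ∎

*The untuned example of Sec. III C.* Put $h=g/\sqrt\Delta$, $b_2=b$, and choose $e_2\perp b$ as above. Since $B_3=\mathbb I$, we have $T_2=hF(B_2-\Delta^{-1})^{-1}$, and $T_1$ is a multiple of $T_2b$. Choose $f$, now of norm at most $C$, so that $f^TT_2=he_2^T$. Then $f^TT_1=0$, so $X$ depends only on $y_2$, and $\tau_3\sigma_Z^2=(|f|^2+h^2)/2$.

Equation (C2) gives $\tau_3\sigma_X^2\ge ch^4/\Delta$. Thus $\sigma_X^2/\sigma_Z^2\ge c\min(h^2,h^4)/\Delta=c\Theta$, and Eq. (C3) bounds $I_{23}\ge I(Y;X)$ from below.

## Appendix D: Proof of universality

We use two standard facts [15]. First, a real square matrix $G$ admits a real $F$ with $m$ columns such that $(G,F)$ is controllable if and only if all its eigenvalues have geometric multiplicity at most $m$. Second, if the eigenvalues have positive real part, $(G,F)$ is controllable if and only if the solution of $G\Pi+\Pi G^T=FF^T$ is positive definite.

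*A noiseless reference network.* For $\mu\ge2$, let $G_\mu=(\mathbb I-A_{\mu\mu})/\tau_\mu$. Choose $F_\mu$ with $M_1$ columns so that the solution of $G_\mu\Pi_\mu+\Pi_\mu G_\mu^T=F_\mu F_\mu^T$ is positive definite. Stack the $F_\mu$ into a matrix $F$. Let $G$ be block lower triangular, with diagonal blocks $G_\mu$ and

$$
G_{\mu\lambda}=F_\mu F_\lambda^T\Pi_\lambda^{-1}\qquad(2\le\lambda<\mu).
$$

This is the classical cascade of all-pass filters [16]. The matrix $\Pi=\operatorname{diag}(\Pi_\mu)$ solves $G\Pi+\Pi G^T=FF^T$, so $(G,F)$ is controllable. Hence $a^T(G+\mathrm i\omega)^{-1}F$ is not identically zero for any $a\ne0$. The spectral density of $x_1$ is positive definite at every frequency. It follows that the stationary solution of $\dot v=-Gv+Fx_1$ has a positive definite covariance $\Sigma_0$.

*A family of networks.* Let $\mathcal U$ be the affine space of block lower triangular matrices with identity diagonal blocks. For $U\in\mathcal U$ and $\eta>0$, give $x=(x_2,\dots,x_N)$ the drift

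$$
-UGU^{-1}x+\eta^{-1/2}UFx_1,
$$

together with its prescribed noise. The matrix $UGU^{-1}$ is block lower triangular with diagonal blocks $G_\mu$. This is therefore a network of the form (1), with the prescribed layers and timescales. By linearity,

$$
\eta\operatorname{Cov}(x)=U\Sigma_0U^T+\eta\,\Xi(U),
$$

where $\Xi(U)$ is the covariance due to $\xi_2,\dots,\xi_N$. It is a smooth function of $U$.

*Matching the target.* For a positive definite $\Gamma$, let $L$ be its Cholesky factor and $L_{\rm d}$ the block diagonal part of $L$. The map $\Psi(\Gamma)=L_{\rm d}^{-1}L\in\mathcal U$ is smooth. If $\Psi(\Gamma)=\Psi(\Omega)$, then $\Gamma=J\Omega J^T$ with $J$ invertible and block diagonal.

If $L_0$ is the Cholesky factor of $\Sigma_0$, that of $U\Sigma_0U^T$ is $UL_0$. Hence

$$
\Psi(U\Sigma_0U^T)=L_{0,\rm d}^{-1}\,U\,L_0 ,
$$

which is an affine bijection of $\mathcal U$. The equation

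$$
\Psi\big(U\Sigma_0U^T+\eta\,\Xi(U)\big)=\Psi(\Omega)
$$

thus has a solution at $\eta=0$, where the derivative in $U$ is invertible. By the implicit function theorem it has a solution for all small $\eta>0$. Absorbing $\eta^{-1/2}$ into $J$ proves the first claim.

*The fastest layer.* The bound (8) is a Gaussian instance of the stationary balance of information flows [17]. Multiply the Lyapunov equation of the whole network by $\Sigma^{-1}$ and take the trace. Since $\operatorname{tr}A_{\mu\mu}=0$,

$$
\sum_\mu\tau_\mu^{-1}\operatorname{tr}\big[D_\mu(\Sigma^{-1})_{\mu\mu}\big]=\sum_\mu M_\mu/\tau_\mu .
$$

For the first layer alone, the same identity gives $\operatorname{tr}[D_1\Sigma_{11}^{-1}]=M_1$. The matrix $\Lambda=(\Sigma^{-1})_{11}-\Sigma_{11}^{-1}$ is positive semidefinite. Dropping the nonnegative terms with $\mu\ge2$ on the left, we get

$$
\operatorname{tr}[D_1\Lambda]\le\sum_{\mu\ge2}M_\mu\tau_1/\tau_\mu .
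$$

Finally,

$$
I(x_1;x_2,\dots,x_N)=\tfrac12\log\det(\mathbb I+\Sigma_{11}\Lambda)\le\tfrac12\operatorname{tr}[\Sigma_{11}\Lambda]\le\tfrac12\big\|D_1^{-1/2}\Sigma_{11}D_1^{-1/2}\big\|\operatorname{tr}[D_1\Lambda],
$$

which proves Eq. (8). ∎

## References

[1] S. Bo and A. Celani, Multiple-scale stochastic processes: decimation, averaging and beyond, Phys. Rep. **670**, 1 (2017).

[2] G. A. Pavliotis and A. M. Stuart, *Multiscale Methods: Averaging and Homogenization* (Springer, 2008).

[3] G. Nicoletti and D. M. Busiello, Information propagation in multilayer systems with higher-order interactions across timescales, Phys. Rev. X **14**, 021007 (2024).

[4] G. Nicoletti and D. M. Busiello, Information propagation in Gaussian processes on multilayer networks, J. Phys. Complex. **5**, 045004 (2024), arXiv:2405.01363.

[5] G. Nicoletti and D. M. Busiello, Stochastic processes with multiple temporal scales: timescale separation and information, J. Stat. Mech. (2025) 124004.

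[6] A. Raiola, G. Nicoletti, and D. M. Busiello, Resolving the backbone of multiscale interactions through mutual information rates, arXiv:2611.12554.

[7] S. Desai, M. Parimi, and N. Singh, Feedback, condensation and induced confounding: a causal framework for dynamical and engineered systems, arXiv:2611.39852.

[8] W. Ma, A. Trusina, H. El-Samad, W. A. Lim, and C. Tang, Defining network topologies that can achieve biochemical adaptation, Cell **138**, 760 (2009).

[9] F. Tostevin and P. R. ten Wolde, Mutual information in time-varying biochemical systems, Phys. Rev. E **81**, 061917 (2010).

[10] W. H. de Ronde, F. Tostevin, and P. R. ten Wolde, Feed-forward loops and diamond motifs lead to tunable transmission of information in the frequency domain, Phys. Rev. E **86**, 021913 (2012).

[11] G. Varando and N. R. Hansen, Graphical continuous Lyapunov models, arXiv:2005.10483.

[12] P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen, Identifiability in continuous Lyapunov models, arXiv:2209.03835.

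[13] T. Boege, M. Drton, B. Hollering, S. Lumpp, P. Misra, and D. Schkoda, Conditional independence in stationary diffusions, arXiv:2408.00583.

[14] K. W. Chang, Singular perturbations of a general boundary value problem, SIAM J. Math. Anal. **3**, 520 (1972); P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control* (Academic Press, 1986).

[15] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. (Springer, 1985).

[16] P. S. C. Heuberger, P. M. J. Van den Hof, and B. Wahlberg (eds.), *Modelling and Identification with Rational Orthogonal Basis Functions* (Springer, 2005).

[17] J. M. Horowitz and M. Esposito, Thermodynamics with continuous information flow, Phys. Rev. X **4**, 031015 (2014).
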